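\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\e{\varepsilon}
\def\db{\bar\partial}
\def\E{\mathcal{E}}
\def\B{\mathcal{B}}
\def\bF{\mathbf{F}}
\def\bM{\mathbf{M}}
\def\Ai{\mathrm{Ai}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\begin{document}

\title{Jacobi matrices of critical matrix models with finitely smooth
potentials beyond the double scaling window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider unitary invariant ensembles of $n\times n$ matrices whose potential is of class
$C^{5,\gamma}$ near the limiting spectrum. The spectrum may consist of any finite number of
intervals, and the only singular points allowed are interior double zeros of the density.
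We find the asymptotics of the Jacobi matrix entries with index $n+k$ uniformly for
$|k|\le\delta n$, where $\delta>0$ is small and fixed. One formula covers the phase with open
gaps, the double scaling window and the phase with merged cuts. It consists of a finite-gap term
and a correction built from the Hastings--McLeod solution of Painlev\'e II and its Hamiltonian,
with remainder $O((n^{2/3}+\sqrt{n|k|})^{-1})$. For an even potential with one interval and one
zero the remainder is $O(n^{-1})$ in the whole range.
\end{abstract}

\section{Introduction}\label{sec:1}

Hermitian matrix models are among the few ensembles in which a change of phase can be followed in
detail, since their spectral statistics are expressed through orthogonal polynomials. The model
with potential $V$ is the probability law $Z_n^{-1}e^{-n\mathrm{Tr}V(H)}dH$ on $n\times n$
Hermitian matrices. We always assume that $V$ is continuous and that for some $c_0>0$
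\begin{equation}\label{growth}
V(x)\ge(2+c_0)\log(1+|x|)-C.
\end{equation}

The global regime is described by equilibrium measures. For $t$ close to $1$ let $\mu_t$
minimize $\int V\,d\mu-\iint\log|x-x'|\,d\mu\,d\mu$ among positive measures of mass $t$. Let
$S_t$ be its support and $\rho_t$ its density, and put
\[
U_t(x)=V(x)-2\int\log|x-x'|\,d\mu_t(x')-\ell_t,\qquad N_t(x)=\mu_t([x,\infty)),
\]
where $\ell_t$ is the constant for which $U_t=0$ on $S_t$ and $U_t\ge0$ on $\R$. The measure
$\mu_1$ is the limiting eigenvalue distribution \cite{BPS}. We write $S=S_1$ and $\rho=\rho_1$.
For a compact set $E\subset\R$ we denote by $\omega_E$ both its equilibrium probability measure
without external field and the density of that measure, and by $G_E$ the Green function of
$\C\setminus E$ with pole at infinity.

Finer information is carried by the polynomials $P_l$ orthonormal with weight $e^{-nV}$, and
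hence by their Jacobi matrix:
\[
xP_l(x)=J^{(n)}_{l+1}P_{l+1}(x)+b^{(n)}_lP_l(x)+J^{(n)}_lP_{l-1}(x).
\]
The entries with index $n+k$ are governed by $\mu_t$ with $t=1+k/n$. For regular real analytic
potentials, Deift, Kriecherbauer, McLaughlin, Venakides and Zhou \cite{DKMVZ} showed that they
agree up to $O(n^{-1})$ with the entries of a finite-gap Jacobi matrix with spectrum $S_t$.

This estimate is not uniform near $t=1$ if $\rho$ has a double zero inside $S$. At such a point a
gap is open for $t<1$ and closed for $t\ge1$; see \cite{MOR} for polynomial $V$. In the double
scaling window $k=O(n^{1/3})$ the entries are described by the Hastings--McLeod solution of the
Painlev\'e II equation. Bleher and Its \cite{BI} proved this for the even quartic potential, with
remainder $O(n^{-1})$, and treated the free energy of that model in \cite{BI2}. An ansatz for
non even quartics was given in \cite{BE}. Claeys and Kuijlaars \cite{CK} obtained the limiting
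kernel for real analytic $V$. Claeys, Kuijlaars and Vanlessen \cite[Theorem 1.7]{CKV} found the
Jacobi entries for real analytic $V$ with one interval and one critical point, for
$k=O(n^{1/3})$ and with remainder $O(n^{-2/3})$. They also allow a factor $|x|^{2\alpha}$ in the
weight, which we do not consider. On the unit circle, Baik, Deift and Johansson \cite{BDJ}
analysed one special weight in all regimes by separate estimates.

Analyticity was removed by Shcherbina \cite{Sh} by means of the string equations. Her main
theorem concerns even potentials with $V^{(6)}\in L_2$ near $S=[-2,2]$ and one critical point,
and it covers $|k|\le n^{1/3}\log^2n$.

Here we extend that theorem to the macroscopic range $|k|\le\delta n$, to potentials without
symmetry, and to any number of intervals and critical points. As far as we know, the uniform
formula and its multi-interval case are new for general real analytic potentials as well. Our
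assumptions are the following.

\begin{description}
\item[C1.] \textit{$S$ is a finite union of disjoint nondegenerate closed intervals.}
\item[C2.] \textit{$V\in C^{5,\gamma}$ in a neighbourhood of $S$ for some $0<\gamma<1$, that is,
$V^{(5)}$ is H\"older continuous there with exponent $\gamma$.}
\item[C3.] \textit{There are distinct interior points $x_1,\dots,x_p$ of $S$ and a continuous
function $P_0>0$ on $S$ such that}
\[
\rho(x)=\frac1{2\pi}P_0(x)\prod_{j=1}^p(x-x_j)^2\prod_{x_e\in\partial S}|x-x_e|^{1/2},
\qquad x\in S.
\]
\item[C4.] \textit{$U_1>0$ on $\R\setminus S$.}
\end{description}

\begin{remark}
Since $V^{(6)}\in L_2$ implies $V\in C^{5,1/2}$, these conditions are weaker than conditions
C1--C4 of \cite{Sh}. We have not tried to minimize the smoothness. It is remarked in \cite{Sh},
without proof, that $V^{(5)}\in L_2$ suffices for the results there.
\end{remark}

We now define the terms of the asymptotic formula. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli
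matrices, $E_{12},E_{21}$ the off-diagonal matrix units, and $K=E_{21}-E_{12}=-i\sigma_2$.
Take a finite union of intervals $E$ and a real phase $\Omega$ for each of its bounded gaps.
There is a unique $2\times2$ matrix function $M$, holomorphic off the convex hull of $E$, with at
most fourth root singularities on $\partial E$, such that
\begin{equation}\label{outer}
\begin{gathered}
M_+=M_-K^{-1}\ \text{on }E,\qquad M_+=M_-e^{-i\Omega\sigma_3}\ \text{on the gaps},\\
M(z)=I+M_1z^{-1}+M_2z^{-2}+\dots,\qquad z\to\infty.
\end{gathered}
\end{equation}
It has determinant one and is given explicitly by theta functions \cite{DKMVZ}; see also
\cite{KM}. From now on $t=1+k/n$, and $M$ is the solution for $E=S_t$ with the phases
$2\pi nN_t$. The finite-gap coefficients are
\begin{equation}\label{fg}
\mathbf J=\big((M_1)_{12}(M_1)_{21}\big)^{1/2},\qquad
\mathbf b=\frac{(M_2)_{12}}{(M_1)_{12}}-(M_1)_{22}.
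\end{equation}
By Lemma \ref{lem:eq} below, every gap of $S$ is close to a gap of $S_t$. Let $M^0$ solve
(\ref{outer}) for $E=S$ with the phases of these gaps. On $S$ define the normalized Bloch
functions
\[
f_1=\lambda_1^{-1/2}M^0_{11,+},\qquad f_2=i\lambda_2^{-1/2}M^0_{21,+},\qquad
\lambda_l=\frac1\pi\int_S|M^0_{l1,+}|^2dx.
\]

Let $q$ be the Hastings--McLeod solution \cite{HM}, so that $q''=sq+2q^3$ and $q(s)\sim\Ai(s)$
as $s\to+\infty$. Let $u=(q')^2-sq^2-q^4=\int_s^\infty q^2$ be its Hamiltonian. We subtract the
growing parts of these functions:
\begin{equation}\label{hat}
a(s)=\sqrt{\max(-s,0)/2},\qquad \hat q=q-a,\qquad \hat u=u-a^4.
\end{equation}
Define $c_j>0$ by $\pi\rho(x)\sim4c_j^3(x-x_j)^2$ as $x\to x_j$, and set
\begin{gather}
h_j=\frac1{c_jn^{1/3}},\qquad s_j=\pi\omega_S(x_j)h_jk,\qquad \Omega_j=2\pi nN_t(x_j),
\label{param}\\
\Gamma^j_{ll'}=h_j\Re\Big[\hat u(s_j)f_l(x_j)\overline{f_{l'}(x_j)}
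-\hat q(s_j)e^{i\Omega_j}f_l(x_j)f_{l'}(x_j)\Big].\nonumber
\end{gather}

\begin{theorem}\label{thm:1}
Assume C1--C4. There is $\delta>0$ such that, as $n\to\infty$, uniformly in $|k|\le\delta n$,
\begin{align}
J^{(n)}_{n+k}&=\mathbf J+\frac{\mathbf J}2\sum_{j=1}^p\big(\Gamma^j_{11}-\Gamma^j_{22}\big)
+O\bigg(\frac1{n^{2/3}+\sqrt{n|k|}}\bigg),\label{mainJ}\\
b^{(n)}_{n+k}&=\mathbf b-\sum_{j=1}^p\big(2\mathbf J\,\Gamma^j_{12}
+(\mathbf b-x_j)\Gamma^j_{11}\big)+O\bigg(\frac1{n^{2/3}+\sqrt{n|k|}}\bigg).\label{mainb}
\end{align}
\end{theorem}

The remainder passes from the order $n^{-2/3}$ of \cite{CKV} in the window to the order $n^{-1}$
of \cite{DKMVZ} for $|k|$ comparable with $n$.

\begin{remark}\label{rem:window}
For $k=O(n^{1/3})$ one may compute $\mathbf J,\mathbf b$ from $M^0$ instead of $M$, provided that
$\hat q$ is replaced by $q$. If moreover $S=[-2,2]$ and $x_j=2\cos\psi_j$ with $0<\psi_j<\pi$,
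then $f_{1,2}(x_j)=e^{\pm i\psi_j/2-i\pi/4}(2\sin\psi_j)^{-1/2}$. The terms with $\hat u$ cancel,
and up to $O(n^{-2/3})$
\[
J^{(n)}_{n+k}=1-\frac12\sum_jh_jq(s_j)\cos\Omega_j,\qquad
b^{(n)}_{n+k}=-\sum_jh_jq(s_j)\cos(\Omega_j+\psi_j).
\]
For $p=1$ this is the form found in \cite{CKV}. The cancellation explains why the Hamiltonian
does not occur at this order in the one-interval formulas.
\end{remark}

In the setting of \cite{Sh} the finite-gap term is elementary and the remainder is smaller.

\begin{theorem}\label{thm:2}
Assume C1--C4 with $V$ even, $S=[-2,2]$, $p=1$ and $x_1=0$. Write
$S_t=\{d_t\le|x|\le L_t\}$, where $d_t=0$ for $t\ge1$, and let $h=(4/(nP_0(0)))^{1/3}$. There is
$\delta>0$ such that, uniformly in $|k|\le\delta n$,
\begin{equation}\label{even}
J^{(n)}_{n+k}=\frac{L_t}2-\frac{(-1)^{n+k}}2\Big(d_t+h\,\hat q\Big(\frac{hk}2\Big)\Big)+O(n^{-1}).
\end{equation}
\end{theorem}

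\begin{corollary}\label{cor:1}
Under the assumptions of Theorem \ref{thm:2}, for $|k|\le\delta n$,
\begin{equation}\label{Shform}
J^{(n)}_{n+k}=1-\frac{(-1)^{n+k}}2\,h\,q\Big(\frac{hk}2\Big)+\frac k{8nP_0(2)}+r_k,\qquad
r_k=O\big(n^{-1}+|k/n|^{3/2}\big).
\end{equation}
For $V=x^4/4-x^2$ one has $|r_k|\sim\frac1{16}|k/n|^{3/2}$ when $kn^{-1/3}\to-\infty$ and
$k/n\to0$.
\end{corollary}

Formula (\ref{Shform}) is the expansion of \cite[Theorem 1]{Sh}, in which the sign $\tilde s$ is
now identified as $(-1)^{n+1}$. The arXiv version of \cite{Sh} states the bound
$r_k=O((k/n)^2+n^{-4/3})$. The last assertion of the corollary shows that this bound cannot hold
on the whole range $|k|\le n^{1/3}\log^2n$.

Our proof uses the Riemann--Hilbert problem of \cite{FIK}, the Painlev\'e parametrix of
\cite{BDJ,BI,CK}, and a form of the $\db$ method of McLaughlin and Miller \cite{MM}. Two choices
make it uniform in $k$. We work with the true measure $\mu_t$, small gaps included, and match it
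with the phase that Deift and Zhou \cite{DZ} used for Painlev\'e II as $s\to-\infty$. We also
evaluate the parametrix in a coordinate that is exact on the real line but only approximately
holomorphic.

Section \ref{sec:2} contains the proofs of the theorems and of the corollary. The lemmas stated
there are proved in Section \ref{sec:3}. Two propositions that do not involve the matrix model
are proved in the Appendix.

\section{Proofs of Theorems \ref{thm:1}, \ref{thm:2}}\label{sec:2}

{\it Proof of Theorem \ref{thm:1}.}
We construct a matrix function that has exactly the jump required by the orthogonal polynomials
but is not holomorphic, and then correct it by solving a $\db$-equation. We write
\[
m=n+k,\qquad z=x+iy,\qquad \e=n^{-1/3}+|t-1|^{1/2}.
\]
Thus $n\e^3\ge1$, and the remainder in the theorem is $O(1/(n\e))$. Throughout, $\delta$ is small,
$n$ is large, and constants do not depend on $n$, $k$ or $z$. Double signs refer to the upper and
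lower half-planes or to boundary values from them. Put
\[
\phi_\pm(x)=\tfrac12U_t(x)\mp i\pi N_t(x).
\]
The normal form of this function at a critical point is
\begin{equation}\label{theta}
\varphi(\xi;s)=\pm i\vartheta(\xi;s),\qquad
\vartheta(\xi;s)=\begin{cases}\frac43\xi^3+s\xi,&s\ge0,\\[2pt]
\frac43(\xi^2-a^2)^{3/2},&s<0.\end{cases}
\end{equation}
Here $a=a(s)$. For $s<0$ the branch is holomorphic off $[-a,a]$ and equals
$\frac43\xi^3+s\xi+s^2/(8\xi)+\dots$ at infinity. Note that
$n\varphi(\zeta;\tau)=\varphi(n^{1/3}\zeta;n^{2/3}\tau)$.

We call a continuous function $\zeta$ on a disc with real centre a \emph{chart} if it is real on
$\R$, is $C^1$ off $\R$, and satisfies
\begin{equation}\label{chart}
|\db\zeta|\le C|y|^{2+\gamma},\qquad C^{-1}\le\frac{\Im\zeta(z)}y\le C,\qquad
C^{-1}\le\frac{|\zeta(z)-\zeta(x')|}{|z-x'|}\le C
\end{equation}
for real $x'$. We also require that at every real $x'$ it equal a cubic polynomial in $z-x'$ with
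bounded coefficients, up to $O(|z-x'|^{3+\gamma})$.

\begin{lemma}\label{lem:eq}
Under C1--C4 the following holds for $|t-1|\le\delta$, with discs independent of $t$.

(a) $S_t$ is obtained from $S$ by moving each endpoint by $O(t-1)$ and, if $t<1$, by removing for
each $j$ one interval $(\alpha_j,\beta_j)\ni x_j$. Its centre is $x_j+O(t-1)$, and its half-length
$d_j$ satisfies
\begin{equation}\label{d}
d_j^2=\frac{\pi\omega_S(x_j)}{2c_j^3}(1-t)+O((t-1)^2).
\end{equation}
As $t\to1$, $U_t\to U_1$ locally uniformly, and $\rho_t\to\rho$ in $C^1$ on compact subsets of
$\{\rho>0\}$.

(b) In a disc about $x_j$ there is a chart $\zeta$ with a zero $x_*$, and there are real
$\tau,\nu$, such that $\phi_\pm(x)\pm i\pi\nu=\varphi_\pm(\zeta(x);\tau)$ and
\begin{equation}\label{par}
\begin{gathered}
x_*=x_j+O(t-1),\qquad\zeta'(x_*)=c_j+O(t-1),\\
\tau=\pi\omega_S(x_j)c_j^{-1}(t-1)+O((t-1)^2).
\end{gathered}
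\end{equation}
Moreover $\nu=N_t(x_j)$ for $t\le1$, and $\nu=N_t(x_j)+O((t-1)^2)$ for $t>1$. In the setting of
Theorem \ref{thm:2}, $\zeta$ is odd on $\R$ and $\nu=t/2$.

(c) In a disc about a point of $\partial S$ let $x_e$ be the endpoint of $S_t$, and let
$\nu=N_t(x_e)$. Then $\phi_\pm(x)\pm i\pi\nu=\frac23\zeta(x\pm i0)^{3/2}$, where $\zeta(x_e)=0$.
Here $\zeta$ is a chart if $x_e$ is a right endpoint, and $-\zeta$ is a chart if it is a left
endpoint.
\end{lemma}

For $t\ge1$ we set $d_j=0$ and $\alpha_j=\beta_j=x_j$. Fix a smooth function $0\le\chi_0\le1$
that equals $1$ near $S$ and has compact support in the neighbourhood given by C2.

\begin{lemma}\label{lem:cut}
If $\delta$ is small, replacing the weight $e^{-nV}$ by $\chi_0e^{-nV}$ changes $\log J^{(n)}_m$
and $b^{(n)}_m$ by $O(e^{-cn})$.
\end{lemma}

We work with the truncated weight from now on. By \cite{FIK,DKMVZ} there is a matrix $Y$,
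holomorphic off $\R$ and continuous up to $\R$ from each side, with
$Y_+=Y_-(I+\chi_0e^{-nV}E_{12})$ and $Yz^{-m\sigma_3}=I+Y_1z^{-1}+Y_2z^{-2}+\dots$. The entries
$J^{(n)}_m$ and $b^{(n)}_m$ are given by (\ref{fg}) with $Y_l$ in place of $M_l$. Put
\[
g_t(z)=\int\log(z-x')\,d\mu_t(x'),\qquad
T=e^{n\ell_t\sigma_3/2}\,Y\,e^{-n(g_t+\ell_t/2)\sigma_3}.
\]
Then $T=I+T_1z^{-1}+T_2z^{-2}+\dots$ and
\begin{equation}\label{jump}
T_+=T_-\,e^{-n\phi_-\sigma_3}(I+\chi_0E_{12})e^{n\phi_+\sigma_3}.
\end{equation}
The diagonal factors cancel in (\ref{fg}), so
\begin{equation}\label{JT}
(J^{(n)}_m)^2=(T_1)_{12}(T_1)_{21},\qquad b^{(n)}_m=\frac{(T_2)_{12}}{(T_1)_{12}}-(T_1)_{22}.
\end{equation}

\medskip
\noindent\emph{The model functions.}
Orient the four rays $\arg\xi=\pm\pi/6,\pm5\pi/6$ from left to right. For every real $s$ there is
a unique $\Psi(\xi;s)$, holomorphic off the rays and bounded near $0$, with jump $I+E_{21}$ on the
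upper rays and $I-E_{12}$ on the lower ones, such that
\begin{equation}\label{Psi}
\Psi(\xi;s)e^{i(\frac43\xi^3+s\xi)\sigma_3}=I+\frac{q(s)\sigma_2-iu(s)\sigma_3}{2\xi}+O(\xi^{-2}).
\end{equation}
It has determinant one and is continuous in $s$. Formula (\ref{Psi}) begins a complete expansion
in $1/\xi$, which is locally uniform in $s$. See \cite[Corollary 2.6 and (2.28)]{CKV} with
$\alpha=0$, and \cite{FIKN}. The asymptotics $q\sim\Ai$ at $+\infty$ and
$q=\sqrt{-s/2}\,(1+O(s^{-3}))$ at $-\infty$ may be differentiated \cite{HM,DZ}. For $s<0$ we have
$\hat u=(q')^2-(q^2+s/2)^2$ and $\hat u'=-(q^2+s/2)$. Therefore
\begin{equation}\label{HM}
|\hat q|+|\hat u|+|s\hat q'|+|s\hat u'|\le\frac C{1+|s|},
\end{equation}
and $\hat q,\hat u$ decay exponentially at $+\infty$.

In the upper half-plane let $\Phi$ be the analytic continuation of $\Psi$ from the top sector. In
the lower half-plane let $\Phi$ be the continuation of $\Psi K$ from the bottom sector. In the two
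side sectors $\Phi$ equals $\Psi(I+E_{21})$ above $\R$ and $\Psi K(I-E_{21})$ below $\R$. Hence
$\Phi_+=\Phi_-(I+E_{12})$ on $\R$. For $\alpha\le\beta$ define
\[
\bM(z;\alpha,\beta)=\Big(\frac{z-\alpha}{z-\beta}\Big)^{\sigma_2/4}\times
\begin{cases}I,&y>0,\\K,&y<0.\end{cases}
\]
This function has jump $K^{-1}$ on $\R\setminus[\alpha,\beta]$ and no jump on $(\alpha,\beta)$.
Set
\[
\bF(\xi;s)=\bM(\xi;-a,a)^{-1}\,\Phi(\xi;s)\,e^{\varphi(\xi;s)\sigma_3}.
\]

\begin{proposition}\label{pro:model}
Let $\varsigma=(1+|s|)^{1/2}$ and $v=|\Im\xi|>0$. There is $C_0$ such that the following
estimates hold uniformly in $s\in\R$. For $|\xi|\ge C_0\varsigma$ in the upper half-plane,
\begin{equation}\label{Fout}
\bF=\Big(I+\frac{F_1}\xi+\frac{F_2}{\xi^2}+O(|\xi|^{-3})\Big)(I+\varpi E_{21}),\qquad
|\varpi|\le e^{-c|\xi|^2v}.
\end{equation}
In the lower half-plane the same holds with $K^{-1}F_lK$ in place of $F_l$. Here
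\begin{equation}\label{F12}
F_1(s)=\tfrac12(\hat q\sigma_2-i\hat u\sigma_3)=O(\varsigma^{-2}),\qquad
F_2(s)=O(\varsigma^{-1}),\qquad F_2\in\mathrm{span}(I,\sigma_1).
\end{equation}
For any fixed $C_1$ and $|\xi|\le C_1\varsigma$,
\begin{equation}\label{Fin}
|\bF-I|\le C\min\{(\varsigma v)^{-3/4},(\varsigma v)^{-3/2}\}.
\end{equation}
\end{proposition}

At the endpoints we use the Airy analogue of $\bF$. With
$\mathrm A_\pm=\frac12(\pm\Ai+i\,\mathrm{Bi})$, it is
\[
\bF_{\Ai}(\xi)=\frac{I-i\sigma_1}{\sqrt2}\,\xi^{\sigma_3/4}\,\Phi_{\Ai}(\xi)\,
e^{\frac23\xi^{3/2}\sigma_3},\qquad
\Phi_{\Ai}=\sqrt{2\pi}\begin{pmatrix}\Ai&\mathrm A_\pm\\-i\Ai'&-i\mathrm A_\pm'\end{pmatrix}.
\]
The matrix $\Phi_{\Ai}$ has determinant one and jump $I+E_{12}$ on $\R$. For $|\xi|\le1$ we have
$\bF_{\Ai}=O(|\xi|^{-1/4})$. For $|\xi|\ge1$ the classical Airy asymptotics give
\begin{equation}\label{Airy}
\bF_{\Ai}=(I+O(|\xi|^{-3/2}))(I+\varpi E_{21}),\qquad
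\varpi=\pm e^{\frac43\xi^{3/2}}\mathbf 1_{|\arg\xi|>2\pi/3}.
\end{equation}
Here $|\varpi|\le e^{-c|\xi|^{1/2}v}$, so that for all non real $\xi$
\begin{equation}\label{Airy2}
|\bF_{\Ai}-I|\le C\min\{v^{-1/4},v^{-3/2}\}.
\end{equation}

\medskip
\noindent\emph{The approximate solution.}
We take the discs of Lemma \ref{lem:eq} disjoint and so small that $\chi_0=1$ on their real
diameters. In each disc put $D=e^{\pm i\pi n\nu\sigma_3}$. In the disc about $x_j$ put
\[
\begin{gathered}
w=z-x_*,\qquad \xi=n^{1/3}\zeta(z),\qquad s'=n^{2/3}\tau,\qquad
h'=\frac1{n^{1/3}\zeta'(x_*)},\\
\E(z)=M(z)D\,\bM(z;\alpha_j,\beta_j)^{-1}.
\end{gathered}
\]
We suppress the dependence of these objects on $j$. By (\ref{par}), $(1+|s'|)^{1/2}$ is
comparable with $n^{1/3}\e$.

\begin{lemma}\label{lem:M}
The function $\E$ is holomorphic and uniformly bounded in the disc about $x_j$, and
\begin{equation}\label{E}
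\E(x_*)=M^0_+(x_j)e^{i\pi n\nu\sigma_3}+O(\e).
\end{equation}
Outside these discs $|M|\le C(1+\mathrm{dist}(z,\partial S_t)^{-1/4})$. For large $|z|$,
\begin{equation}\label{MM0}
M(z)=\Big(I+\sum_j\frac{d_j\,\E(x_*)\sigma_2\E(x_*)^{-1}}{2(z-x_j)}+O(t-1)\Big)M^0(z).
\end{equation}
Finally, $(M^0_1)_{12}=i\lambda_1$ and $(M^0_1)_{21}=-i\lambda_2$ with $C^{-1}\le\lambda_l\le C$,
and on $S$ we have $M^0_{12,+}=\overline{M^0_{11,+}}$ and $M^0_{22,+}=-\overline{M^0_{21,+}}$.
\end{lemma}

Cover $\mathrm{supp}\,\chi_0$ by the discs and by finitely many fixed rectangles. Each rectangle
lies over a compact interval contained in $\{\rho>0\}$ or in $\R\setminus S$. On these sets define
\begin{equation}\label{local}
F^{\rm loc}=\begin{cases}
D\,\bF(n^{1/3}\zeta(z);s')D^{-1}&\text{about }x_j,\\
D\,\bF_{\Ai}(n^{2/3}\zeta(z))D^{-1}&\text{about a right endpoint},\\
D\sigma_3\bF_{\Ai}(n^{2/3}\zeta(z))\sigma_3D^{-1}&\text{about a left endpoint},\\
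I\pm e^{2n\phi_\pm(x)-2\pi n\rho_t(x)|y|}E_{21}&\text{over }\{\rho>0\},\\
I+\mathbf 1_{y>0}\,\chi_0(x)e^{-2n\phi_+(x)}E_{12}&\text{over }\R\setminus S.
\end{cases}
\end{equation}
In every case $MF^{\rm loc}$ is continuous up to $\R$ from each side and has exactly the jump
(\ref{jump}). In the last two cases this is checked by multiplication. In the first case
\[
MF^{\rm loc}=\big[\E(z)\bM(z;\alpha_j,\beta_j)\bM(\xi;-a,a)^{-1}\big]\,\Phi(\xi;s')\,
e^{(\varphi(\xi;s')\mp i\pi n\nu)\sigma_3}.
\]
The bracket has no jump. It is continuous at $\alpha_j$ and $\beta_j$, because the chart takes
these points to $\xi=-a$ and $\xi=a$ when $t<1$. On $\R$ the exponent is $n\phi_\pm\sigma_3$ by
Lemma \ref{lem:eq}. The same argument applies at the endpoints.

Choose fixed smooth functions $\chi\ge0$, one supported in each set of the cover. Their sum is to
be at most $1$ everywhere and equal to $1$ in a complex neighbourhood of
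$\mathrm{supp}\,\chi_0$. The function belonging to a disc is to equal $1$ on the concentric disc
of half the radius, which we call its core. Put
\[
F=I+\sum\chi\,(F^{\rm loc}-I).
\]
Condition (\ref{jump}) is linear, and $M$ itself satisfies it where $\chi_0=0$. Hence $MF$
satisfies (\ref{jump}) on all of $\R$.

We now isolate the main part of $\db(MF)$. In the disc about $x_j$, with $F_l=F_l(s')$, let
\begin{equation}\label{B12}
B_1=\frac{\E F_1\E^{-1}}\xi,\qquad
B_2=\E\Big(\frac{F_2}{\xi^2}+\frac{d_j[\sigma_2,F_1]}{2w\xi}\Big)\E^{-1}.
\end{equation}
Let $\tilde B_l$ be the sum of the functions $\chi B_l$ over these $p$ discs. Below, $\db$
denotes the classical derivative off $\R$.

\begin{lemma}\label{lem:W}
The matrix $F$ is invertible. The function $W=\db(MF)(MF)^{-1}$ is supported in a fixed compact
set and equals $W_1+W_2+W_3$, where
\[
W_1=\db\tilde B_1,\qquad W_2=\db\tilde B_2-(\db\tilde B_1)\tilde B_1,
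\]
and, with $|w|$ the distance to the nearest of the points $x_*$,
\begin{equation}\label{W}
|W_1|\le\frac C{n\e^2},\qquad|W_2|\le\frac{C|y|^{\gamma-1}}{n\e},\qquad
|W_3|\le\frac{C|y|^{\gamma-1}}{n(|w|+\e)}+Ce^{-cn|y|}.
\end{equation}
\end{lemma}

\noindent\emph{The $\db$-equation.}
With $dA$ the area measure, let
\[
\mathcal Cf(z)=\frac1\pi\int\frac{f(z')\,dA(z')}{z-z'},\qquad
\|f\|_*=\sup_z\int\frac{|f(z')|\,dA(z')}{|z-z'|}.
\]
On a fixed compact set $\|\cdot\|_*$ dominates the $L_1$ norm. The function $|y|^{\gamma-1}$ has
finite norm $\|\cdot\|_*$, the function $|y|^{\gamma-1}|w|^{-1}$ is integrable, and
$\|e^{-cn|y|}\|_*=O(n^{-1}\log n)$. So (\ref{W}) gives
\begin{equation}\label{norms}
\|W_1\|_*=O(n^{-1/3}),\qquad\|W_2\|_*+\|W_3\|_*=O(n^{-2/3}),\qquad\|W_3\|_{L_1}=O(n^{-1}).
\end{equation}
The ratio $R=T(MF)^{-1}$ is continuous on $\C$, tends to $I$ at infinity, and satisfies
$\db R=-RW$ off $\R$. By continuity this equation holds on $\C$ in the sense of distributions.
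Liouville's theorem gives $R=I-\mathcal C(RW)$. From (\ref{norms}) we obtain in turn, uniformly
on $\C$,
\[
R=I+O(n^{-1/3}),\qquad R=I+\Pi+O(n^{-2/3}),\qquad\text{where }\Pi=-\mathcal CW_1.
\]
The Taylor expansion of the chart at $x_*$ gives $B_1=A/w+A^{(0)}+O(|w|)$ and
$B_2=A^{(2)}/w^2+A^{(1)}/w+O(1)$, where
\begin{equation}\label{A}
\begin{gathered}
A=h'\E(x_*)F_1(s')\E(x_*)^{-1},\\
|A|+|A^{(0)}|\le\frac C{n\e^2},\qquad|A^{(1)}|+|A^{(2)}|\le\frac C{n\e}.
\end{gathered}
\end{equation}

Suppose that $f$ has compact support, is continuous except at the points $x_*$, is $C^1$ off
$\R$, and has integrable $\db f$. Suppose also that $f$ becomes bounded after subtraction of a sum
$[f]$ of principal parts at these points. Then $f-[f]=\mathcal C\db f$, again by Liouville's
theorem. For $f=\tilde B_1$ this gives
\begin{equation}\label{Pi}
\Pi=\sum_j\frac A{z-x_*}-\tilde B_1=O\Big(\frac1{n\e^2}\Big).
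\end{equation}
By (\ref{norms}), $RW$ differs by $O(n^{-1})$ in $L_1$ from
\[
W_1+W_2+\Pi W_1=\db\big(\tilde B_1+\tilde B_2+\Pi\tilde B_1\big).
\]
We apply the same observation to the function in brackets. For $|z|$ larger than a fixed constant
we obtain
\begin{equation}\label{R}
R(z)=I+\sum_j\Big(\frac{A+A^{(1)}+\Pi(x_*)A}{z-x_*}+\frac{A^{(2)}}{(z-x_*)^2}\Big)
+O\Big(\frac1{n|z|}\Big).
\end{equation}

\medskip
\noindent\emph{The coefficients.}
Near infinity $T=RM$. Since $(n\e^2)^{-2}\le(n\e)^{-1}$ and $x_*-x_j=O(\e^2)$, formula (\ref{R})
gives, up to $O(1/(n\e))$,
\[
T_1=M_1+\sum_jA,\qquad T_2=M_2+\sum_jA\,(M_1+x_jI).
\]
We substitute this in (\ref{JT}) and use $\mathrm{Tr}A=0$. By Lemma \ref{lem:M},
$(M_1)_{12}=i\lambda_1+O(\e)$ and $(M_1)_{21}=-i\lambda_2+O(\e)$. Up to $O(1/(n\e))$ we get
\begin{equation}\label{lin}
\begin{aligned}
J^{(n)}_m&=\mathbf J+\frac{\mathbf J}2\sum_j
\Big(\frac{A_{12}}{i\lambda_1}-\frac{A_{21}}{i\lambda_2}\Big),\\
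b^{(n)}_m&=\mathbf b+\sum_j\Big(2A_{11}-(\mathbf b-x_j)\frac{A_{12}}{i\lambda_1}\Big).
\end{aligned}
\end{equation}

It remains to express $A$ through the parameters (\ref{param}). By (\ref{par}),
$h'=h_j(1+O(t-1))$ and $s'=s_j(1+O(t-1))$. Hence (\ref{HM}) gives
\begin{equation}\label{repl}
h'F_1(s')=h_jF_1(s_j)+O\Big(\frac{|t-1|}{n\e^2}\Big)=h_jF_1(s_j)+O(n^{-1}).
\end{equation}
For $k\le0$ we have $2\pi n\nu=\Omega_j$. For $k>0$ the difference is $O(n^{-1/3}s_j^2)$. Since
$F_1(s_j)$ decays exponentially, it changes $A$ by $O(n^{-2/3}(1+s_j)^{-1/2})=O(1/(n\e))$.
Together with (\ref{E}) this shows that $A=h_j\E_0F_1(s_j)\E_0^{-1}+O(1/(n\e))$, where
\[
\E_0=M^0_+(x_j)e^{i\Omega_j\sigma_3/2}=
\begin{pmatrix}\kappa_1&\bar\kappa_1\\-i\kappa_2&-i\bar\kappa_2\end{pmatrix},\qquad
\kappa_l=\lambda_l^{1/2}f_l(x_j)e^{i\Omega_j/2}.
\]
Multiplying out, with $\det\E_0=1$, we find up to $O(1/(n\e))$
\[
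A_{11}=-(\lambda_1\lambda_2)^{1/2}\Gamma^j_{12},\qquad A_{12}=i\lambda_1\Gamma^j_{11},\qquad
A_{21}=i\lambda_2\Gamma^j_{22}.
\]
Since $(\lambda_1\lambda_2)^{1/2}=\mathbf J+O(\e)$, formulas (\ref{lin}) become (\ref{mainJ}) and
(\ref{mainb}). \hfill$\square$

\medskip
The first assertion of Remark \ref{rem:window} follows from the same computation if we write $T$
as a multiple of $M^0$ by means of (\ref{MM0}). The residue in (\ref{MM0}) adds $d_j$ to
$h_j\hat q(s_j)$, and by (\ref{d})
\begin{equation}\label{da}
d_j=h_ja(s_j)+O(|t-1|^{3/2}).
\end{equation}

\medskip
{\it Proof of Theorem \ref{thm:2}.}
We keep all the terms of (\ref{R}). Here $4c_1^3=P_0(0)$ and $\omega_S(0)=1/(2\pi)$, so $h_1=h$
and $s_1=hk/2$. Let $\iota=(-1)^m$, $L=L_t$ and $d=d_t$. The phase in the gap is $\pi m$, and
one checks directly that
\[
M=\Big(\frac{z-L}{z+L}\Big)^{\sigma_2/4}\Big(\frac{z+d}{z-d}\Big)^{\iota\sigma_2/4},\qquad
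M_1=-\frac{L-\iota d}2\,\sigma_2.
\]
Conjugation by $e^{i\pi m\sigma_3/2}$ multiplies $\sigma_1$ and $\sigma_2$ by $\iota$. Therefore
\[
\E(z)=e^{-(z/(2L)+O(z^3))\sigma_2}\,\E(0),\qquad \E(0)=e^{i\pi\sigma_2/4}e^{i\pi m\sigma_3/2}.
\]
Conjugation by $\E(0)$ takes $\sigma_1,\sigma_2,\sigma_3$ to
$\iota\sigma_3,\iota\sigma_2,-\sigma_1$. Since $\zeta$ is odd on $\R$, we have $x_*=0$ and
$\xi=(z/h')(1+O(|z|^2))$.

Write $\mathsf q=h'\hat q(s')$ and $\mathsf u=h'\hat u(s')$; both are $O(1/(n\e^2))$. From
(\ref{B12}) and (\ref{Pi}) we get
\[
A=\frac{\iota\mathsf q\sigma_2+i\mathsf u\sigma_1}2,\qquad
\Pi(0)=-A^{(0)}=\frac{[\sigma_2,A]}{2L}=\frac{\mathsf u\sigma_3}{2L},
\]
and hence
\[
\Pi(0)A=-\frac{\mathsf u^2\sigma_2+i\iota\mathsf u\mathsf q\,\sigma_1}{4L}.
\]
Both $F_2$ and $[\sigma_2,F_1]$ lie in $\mathrm{span}(I,\sigma_1)$. So
$A^{(2)}\in\mathrm{span}(I,\sigma_3)$, and $A^{(1)}=-[\sigma_2,A^{(2)}]/(2L)$ is a multiple of
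$\sigma_1$. Put $J_*=(L-\iota d-\iota\mathsf q)/2=L/2+O(\e)$. Then (\ref{R}) gives
\[
T_1=-\Big(J_*+\frac{\mathsf u^2}{4L}\Big)\sigma_2
+\Big(\frac{i\mathsf u}2+O\Big(\frac1{n\e}\Big)\Big)\sigma_1+O(n^{-1}).
\]
By (\ref{JT}), $(J^{(n)}_m)^2$ is the sum of the squares of the two coefficients, up to
$O(n^{-1})$. Thus
\[
(J^{(n)}_m)^2=J_*^2+\mathsf u^2\Big(\frac{J_*}{2L}-\frac14\Big)
+O\Big(\frac1{n^2\e^3}+\frac1n\Big)=J_*^2+O(n^{-1}).
\]
By (\ref{repl}), $\mathsf q=h\hat q(s_1)+O(n^{-1})$, and (\ref{even}) follows. \hfill$\square$

\medskip
{\it Proof of Corollary \ref{cor:1}.}
We use formula (\ref{BR}) and the functions $\mathsf k$ and $Q_t$ defined in (\ref{Q}) below. The
inversion formula for the finite Hilbert transform gives
$\int\mathsf k(x,x')\,d\omega_S(x')=x^2P_0(x)$ on $S$. Also $Q_1=\frac14x^4P_0^2(x^2-4)$ on $S$.
The image of $\omega_{S_t}$ under $x'\mapsto x'^2$ is the arcsine law on $[d_t^2,L_t^2]$, and the
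even part of $\mathsf k(x,\cdot)$ is a Lipschitz function of $x'^2$. Hence
$\int\mathsf k\,d(\omega_{S_t}-\omega_S)=O(t-1)$. By (\ref{BR}),
\[
0=Q_t(L_t)=16P_0(2)^2(L_t-2)-4P_0(2)(t-1)+O((t-1)^2).
\]
So $L_t/2=1+k/(8nP_0(2))+O((k/n)^2)$, and (\ref{even}) gives
\[
r_k=-\tfrac12(-1)^{n+k}\big(d_t-ha(s_1)\big)+O\big(n^{-1}+(k/n)^2\big).
\]
Now (\ref{da}) proves (\ref{Shform}).

For $V=x^4/4-x^2$ we have $P_0=1$. If $t<1$, then $Q_t(0)=0$ by symmetry, and so
$Q_t=\frac14x^2((x^2-2)^2-4t)$. Thus $d_t=(2-2\sqrt t)^{1/2}$, while $ha(s_1)=(1-t)^{1/2}$. The
difference is asymptotic to $\frac18(1-t)^{3/2}$, which gives the last assertion. \hfill$\square$

\section{Auxiliary results}\label{sec:3}

We measure smoothness by the size of $\db$, following Dyn'kin \cite{Dy}. Whitney's extension
theorem, applied to the holomorphic Taylor polynomials of $V$, extends $V$ to a $C^1$ function in
a complex neighbourhood of $S$ with
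\[
V(\bar z)=\overline{V(z)},\qquad|\db V|\le C|y|^{4+\gamma}.
\]
We need the converse statement in the following form.

\begin{proposition}\label{pro:taylor}
Let $f$ be continuous in $|z|\le\eta$, except possibly at finitely many interior real points
$x'$, near which $f=O(|z-x'|^{-1/2})$. Let $f$ be $C^1$ off $\R$, with $|f|\le C$ on $|z|=\eta$
and $|\db f|\le C|y|^{l-1+\gamma}$ for an integer $l\ge1$. Put
\[
\mathcal L_f[\psi]=\frac1{2\pi i}\oint_{|z|=\eta}f\psi\,dz
-\frac1\pi\int_{|z|<\eta}(\db f)\,\psi\,dA.
\]
Then $f$ extends continuously to the exceptional points, $\mathcal L_f[\psi]=0$ for polynomials
$\psi$, and $\mathcal L_f[(\cdot-z)^{-1}]=f(z)$ for $|z|<\eta$. For real $x'$ and
$|x'|,|z|\le\eta/2$,
\[
f(z)=\sum_{i=0}^l\mathcal L_f[(\cdot-x')^{-i-1}]\,(z-x')^i+O(|z-x'|^{l+\gamma}).
\]
Moreover $f\in C^l[-\eta/2,\eta/2]$. The coefficients, the remainder and the $C^l$ norm are
bounded in terms of $C,\eta,l,\gamma$ only.
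\end{proposition}

{\it Proof of Lemma \ref{lem:eq}.}
By the theorem of Buyarov and Rakhmanov \cite{BR}, the sets $S_t$ increase with $t$, and
\begin{equation}\label{BR}
\mu_t-\mu_1=\int_1^t\omega_{S_{t'}}\,dt',\qquad
\Re(g_t-g_1)+\frac{\ell_t-\ell_1}2=\int_1^tG_{S_{t'}}\,dt'.
\end{equation}
That theorem assumes faster than logarithmic growth of $V$. This is harmless here: by
(\ref{growth}) we may increase $V$ outside a large interval without changing $\mu_t$ for $t$ near
$1$. Formula (\ref{BR}) shows that $U_t\to U_1$ locally uniformly and that
$U_t\ge U_1-2\delta G_S$. By C4 and (\ref{growth}), $S_t$ lies in any prescribed neighbourhood of
$S$ when $\delta$ is small.

\smallskip
\noindent\emph{The shape of the support.} As in \cite{DKM}, for $x$ near $S$ let
\begin{equation}\label{Q}
Q_t(x)=\frac{V'(x)^2}4-\int\mathsf k(x,x')\,d\mu_t(x'),\qquad
\mathsf k(x,x')=\frac{V'(x)-V'(x')}{x-x'}.
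\end{equation}
Varying $\mu_t$ along the real and imaginary parts of the vector field $(z-x')^{-1}$ gives
$g_t'(z)^2=\int V'(x')(z-x')^{-1}d\mu_t(x')$. Equivalently,
\[
\Big(g_t'(z)-\frac{V'(x)}2\Big)^2=\frac{V'(x)^2}4-\int\frac{V'(x)-V'(x')}{z-x'}\,d\mu_t(x').
\]
The right side is bounded and tends to $Q_t(x)$ as $y\to0$. Hence $g_t'$ is bounded,
$\pi\rho_t=\sqrt{\max(-Q_t,0)}$, and $Q_t=(U_t')^2/4$ off $S_t$. In particular $S_t$ is the
closure of $\{Q_t<0\}$.

By C2, $\partial_x^i\mathsf k$ is bounded for $i\le3$, and
$|\partial_x^4\mathsf k|\le C|x-x'|^{\gamma-1}$. The total variation of $\mu_t-\mu_1$ is $|t-1|$,
so $Q_t-Q_1=O(t-1)$ in $C^3$. Therefore $\rho_t\to\rho$ uniformly, and in $C^1$ on compact
subsets of $\{\rho>0\}$. The uniform convergence in turn gives $Q_t\to Q_1$ in $C^4$.

By C3, $Q_1$ has simple zeros on $\partial S$, zeros of order four at the points $x_j$, and no
other zeros near $S$. So each endpoint persists and moves by $O(t-1)$. By Rolle's theorem, $Q_t$
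has at most four zeros near $x_j$, counted with multiplicity, and they tend to $x_j$ as $t\to1$.
A gap of $S_t$ has zeros of $Q_t$ at both ends. It also contains a multiple zero of $Q_t$, at a
critical point of $U_t$. Hence there is at most one gap near $x_j$.

For $t\ge1$ there is no such gap, because $S_t\supset S$. For $t\le t'\le1$ we have
$\omega_{S_{t'}}\ge\omega_S$ on $S_t$, by balayage. So for $t<1$ formula (\ref{BR}) gives
$\rho\ge(1-t)\omega_S$ on $S_t$, and $x_j$ lies in a gap.

We now work near $x_j$ and translate it to $0$. Fix a small $\eta$ and put
\[
\phi=\tfrac12V-g_t-\tfrac12\ell_t,\qquad\Theta_t=\mp i\big(\phi\pm i\pi N_t(0)\big).
\]
The function $\phi$ is Lipschitz in each half-disc and has boundary values $\phi_\pm$. Both
boundary values of $\Theta_t$ equal $\pi\int_0^x\rho_t$ on $S_t$, and they equal
$\mp iU_t/2$ in the gap. The derivative $\db\Theta_t=\mp\frac i2\db V$ does not depend on $t$.

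\smallskip
\noindent\emph{The case $t<1$.}
Let $(\alpha,\beta)$ be the gap, $x_c$ its centre and $d$ its half-length. Put
$X=\sqrt{(z-\alpha)(z-\beta)}\sim z$ and $\Delta=1-t+\max_jd_j^2$. We know that $x_c\to0$ and
$\Delta\to0$ as $t\to1$.

We first show that $G_{S_{t'}}=G_S+O(\Delta)$ in the annulus $\eta/2<|z|<2\eta$ for
$t\le t'\le1$. Let $S'$ be $S_{t'}$ with the small gaps filled. Then $G_{S'}=G_S+O(1-t)$ in the
annulus, since the Green function depends smoothly on the endpoints. The difference
$G_{S_{t'}}-G_{S'}$ is bounded and harmonic off $S'$, and it vanishes on $S_{t'}$. On the $j$th
small gap it is $O(d_j)$, because $G_{S_{t'}}\le G_{S_t}\le C|\Im X|$ in the corresponding disc by
the maximum principle. That gap has harmonic measure $O(d_j)$ as seen from the annulus. This
proves the claim.

The function $\Theta_t-\Theta_1$ is holomorphic in the annulus. By (\ref{BR}) its imaginary part
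is $\pm\int_1^tG_{S_{t'}}dt'$. Also $\pm G_S=\pi\Im\int_0^z\omega_S$, where the density is
continued analytically. Hence on $|z|=\eta$
\begin{equation}\label{circle}
\Theta_t-\Theta_1=\mathrm{const}+\pi(t-1)\int_0^z\omega_S+O(\Delta^2).
\end{equation}

The function $H=\Theta_t/X^3$ has no jump on $\R$. It is $O(|z-\alpha|^{-1/2})$ and
$O(|z-\beta|^{-1/2})$ at the ends of the gap, and $|\db H|\le C|y|^{1+\gamma}$. So Proposition
\ref{pro:taylor} applies to $H$ with $l=2$. With $v=z-x_c$ it gives
\begin{equation}\label{moments}
\mathcal L_{\Theta_t}[X^{-3}]=0,\qquad\mathcal L_{\Theta_t}[vX^{-3}]=0,\qquad
\mathcal L_{\Theta_t}[v^{-1}X^{-3}]=H(x_c).
\end{equation}
Considering $|v|\ge2d$ and $|v|\le2d$ separately, we see that in the disc
\[
X^{-3}=v^{-3}+O\Big(\frac{d^2}{|v|^2|y|^3}\Big)
=v^{-3}+\frac32d^2v^{-5}+O\Big(\frac{d^4}{|v|^4|y|^3}\Big).
\]
On the circle the two remainders are $O(d^2)$ and $O(d^4)$. We use the longer expansion in the
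second relation of (\ref{moments}) and the shorter one in the other two. In the area integrals
the errors are then at most $d^4$ or $d^2$ times $C\int|v|^{\gamma-2}dA<\infty$.

Next we replace $\Theta_t$ by $\Theta_1$ using (\ref{circle}). The constant does not contribute,
since the three test functions are $O(z^{-2})$ at infinity. By Proposition \ref{pro:taylor},
$\mathcal L_{\Theta_1}[v^{-i-1}]$ is the Taylor coefficient $\theta_i$ of $\Theta_1$ at $x_c$.
Thus (\ref{moments}) becomes
\[
\theta_2=O(\Delta),\qquad
\theta_1+\tfrac32d^2\theta_3+\pi(t-1)\omega_S(x_c)=O(\Delta^2),\qquad
H(x_c)=\theta_3+O(\Delta).
\]
On $\R$ we have $\Theta_1\in C^5$ and $\Theta_1'=\pi\rho$. Hence $\theta_1=O(x_c^2)$,
$\theta_2=4c_j^3x_c+O(x_c^2)$ and $\theta_3=\frac43c_j^3+O(x_c)$. It follows that
$x_c=O(\Delta)$ and
\[
2c_j^3d^2=\pi\omega_S(0)(1-t)+O(\Delta^2).
\]
Applied to the largest of the small gaps, this gives $\Delta=O(1-t)$. Part (a) is proved, and
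also $H(x_c)=\frac43c_j^3+O(1-t)$.

In a smaller fixed disc $H$ stays close to $\frac43c_j^3$. There we put
$\Lambda=X^2(\frac34H)^{2/3}$. On the real line $\Lambda''$ is close to $2c_j^2$ and
$\Lambda'(x_c)=O(d^2)$. So $\Lambda$ has a real critical point $x_*=x_c+O(d^2)$. We insert the
Taylor expansion of $H$ at $x_*$ and obtain, for complex $z$,
\[
\Lambda(z)-\Lambda(x_*)=(z-x_*)^2\Lambda_2(z),\qquad\Lambda_2=c_j^2+O(|z-x_*|+1-t).
\]
Put $\zeta=(z-x_*)\Lambda_2^{1/2}$, $\nu=N_t(0)$ and
$\tau=2\Lambda(x_*)=-2c_j^2d^2(1+O(1-t))$. Then
$\Theta_t=\frac43(\zeta^2+\tau/2)^{3/2}$, and (\ref{par}) holds. Since $|X|\ge|y|$ and
$|z-x_*|\ge|y|$,
\[
|\db\zeta|=\frac{|\db\Lambda|}{2|\zeta|}\le\frac{C|y|^{4+\gamma}}{|X|\,|z-x_*|}\le C|y|^{2+\gamma}.
\]
Proposition \ref{pro:taylor} with $l=3$ now shows that $\zeta$ is a chart in a smaller fixed
disc. In the even case $\Lambda$ is even on $\R$, so $\zeta$ is odd there.

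\smallskip
\noindent\emph{The case $t\ge1$.}
Here $\Theta_t-\Theta_1$ is holomorphic in the whole disc, and it is $O(t-1)$ by (\ref{BR}). Let
$\mathsf p$ be the Taylor polynomial of degree five of $\Theta_t$ at $0$. Its coefficients differ
by $O(t-1)$ from those at $t=1$, where $\mathsf p=\frac43c_j^3z^3+O(z^4)$. By (\ref{BR}),
\[
\mathsf p(0)=0,\qquad\mathsf p'(0)=\pi\omega_S(0)(t-1)+O((t-1)^2).
\]
The normal form theorem for two coalescing critical points \cite{CFU,Le} gives, in a fixed disc,
\[
\mathsf p=\tfrac43Z^3+\tau Z+\kappa.
\]
The conformal map $Z$ and the numbers $\tau,\kappa$ are real analytic in the coefficients of
$\mathsf p$. At $t=1$ we have $\tau=\kappa=0$ and $Z=c_jz+O(z^2)$. Hence $Z(0)$, $Z'(0)-c_j$ and
$\tau$ are $O(t-1)$. Evaluating $\mathsf p$ and $\mathsf p'$ at $0$, we find
$\kappa=O((t-1)^2)$ and the formula for $\tau$ in (\ref{par}). In particular $\tau\ge0$.

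It remains to absorb $\Theta_t-\mathsf p=O(|z|^{5+\gamma})$. Let
$r=(\Theta_t-\mathsf p)\chi_1(y/x)$, where $\chi_1$ is smooth, equals $1$ near $0$, and is
supported in $(-1/4,1/4)$. Then $|\db r|\le C|y|^{4+\gamma}$. For small $z$ with $|y|\le|x|/4$ we
have $\Re\mathsf p'(z)\ge c(|z|^2+t-1)$, while $|\mathsf p''(z)|\le C(|z|+t-1)$ for all small $z$.
So $\mathsf p$ is univalent in a disc of radius $c'|z|$ about such a point, and the image of this
disc contains a disc of radius $c''|z|^3$ about $\mathsf p(z)$. We can therefore solve
\[
\mathsf p(\tilde z)=\mathsf p(z)+r(z),\qquad\tilde z=z+O(|z|^{3+\gamma}),
\]
taking $\tilde z=z$ where $r=0$. Then $\db\tilde z=\db r/\mathsf p'(\tilde z)=O(|y|^{2+\gamma})$.

By Proposition \ref{pro:taylor}, $\zeta(z)=Z(\tilde z)$ is a chart in a smaller fixed disc. It
satisfies $\zeta(0)=Z(0)$ and $\zeta'(0)=Z'(0)$, which gives (\ref{par}). On $\R$ we have
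$\Theta_t=\vartheta(\zeta;\tau)+\kappa$. This proves (b) with $\nu=N_t(0)-\kappa/\pi$.

In the even case $\mathsf p$ is odd. The number $\kappa$ is the mean of its two critical values
near $0$, so $\kappa=0$. Then $\zeta$ is odd on $\R$, because $\vartheta(\cdot;\tau)$ is odd and
increasing.

\smallskip
\noindent\emph{The endpoints.}
At a right endpoint let $H=(\phi\pm i\pi N_t(x_e))(z-x_e)^{-3/2}$. This function has no jump, it
is $O(|z-x_e|^{-1/2})$, and $|\db H|\le C|y|^{2+\gamma}$. So Proposition \ref{pro:taylor} applies
with $l=3$. The value $H(x_e)=\frac23Q_t'(x_e)^{1/2}$ is bounded below. Hence
$\zeta=(z-x_e)(\frac32H)^{2/3}$ is the required chart. Left endpoints follow by reflection.
\hfill$\square$

\medskip
{\it Proof of Lemma \ref{lem:cut}.}
This is a standard restricted range argument. Let $P$ be a real polynomial of degree at most
$(1+\delta)n$. The maximum principle for $\log|P|-n\Re g_1-\delta nG_S$ gives
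\[
P(x)^2e^{-nV(x)}\le e^{-nU_1(x)+2\delta nG_S(x)}\max_S\big(P^2e^{-nV}\big).
\]
Take an interval of length $1/n$ in $S$ that contains the point of maximum. On it $nV$ varies by
$O(1)$, so Nikolskii's inequality bounds the maximum by $Cn^3\int P^2e^{-nV}$. On
$\mathrm{supp}(1-\chi_0)$ we have $U_1\ge c\log(2+|x|)$ by C4 and (\ref{growth}), while
$G_S\le C\log(2+|x|)$. For small $\delta$ we conclude that
\begin{equation}\label{tail}
\int(1-\chi_0)(1+|x|)P^2e^{-nV}dx\le e^{-cn}\int P^2e^{-nV}dx.
\end{equation}

Let $\pi_l,\pi_l^0$ be the monic orthogonal polynomials for the full and the truncated weight,
and let $\|\cdot\|,\|\cdot\|_0$ be the two norms. Their extremal property and (\ref{tail}) give,
for $l\le m$,
\[
\|\pi^0_l\|_0\le\|\pi_l\|_0\le\|\pi_l\|\le\|\pi^0_l\|\le(1+Ce^{-cn})\|\pi^0_l\|_0.
\]
This proves the assertion for $J^{(n)}_m=\|\pi_m\|/\|\pi_{m-1}\|$. It also gives
\[
\|\pi_m-\pi^0_m\|_0^2=\|\pi_m\|_0^2-\|\pi^0_m\|_0^2\le Ce^{-cn}\|\pi_m\|^2.
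\]
With (\ref{tail}) this proves the assertion for
$b^{(n)}_m=\|\pi_m\|^{-2}\int x\pi_m^2e^{-nV}dx$. \hfill$\square$

\medskip
{\it Proof of Lemma \ref{lem:M}.}
We use two consequences of the theta function formula of \cite{DKMVZ}. They hold uniformly in the
phases, as long as the endpoints of $E$ stay bounded and separated. The solution of (\ref{outer})
is bounded by $C(1+\mathrm{dist}(z,\partial E)^{-1/4})$, and away from $\partial E$ it depends
smoothly on the endpoints.

Let $M'$ solve (\ref{outer}) for the set $S_t$ with the small gaps filled and the other phases
unchanged. Then $M'=M^0+O(t-1)$ away from $\partial S$. In the disc about $x_j$ the function
$\E'=M'D\,\bM(z;x_j,x_j)^{-1}$ has no jump, so it is holomorphic and bounded. We look for $M$ in
the form
\[
M=R'M'\ \text{ outside the $p$ discs},\qquad
M=R'\E'\,\bM(z;\alpha_j,\beta_j)D^{-1}\ \text{ inside them}.
\]
Then $R'$ must tend to $I$ at infinity and have jumps only on the circles, where
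\[
R'_{\rm out}=R'_{\rm in}\,\E'\Big(\frac{z-\alpha_j}{z-\beta_j}\Big)^{\sigma_2/4}\E'^{-1}
=R'_{\rm in}\Big(I+\frac{d_j\E'\sigma_2\E'^{-1}}{2(z-x_j)}+O(t-1)\Big).
\]
This small norm problem has a solution $R'=I+O(|t-1|^{1/2})$. By uniqueness in (\ref{outer}) it
does produce $M$, and $\E=R'\E'$. This gives (\ref{E}) and the bounds on $\E$ and $M$. The first
term of the Neumann series, evaluated by residues, gives (\ref{MM0}).

Uniqueness also gives $\overline{M^0(\bar z)}=\sigma_3M^0(z)\sigma_3$. Combined with the jump on
$S$, this yields the stated relations between the columns of $M^0_+$. The product
$M^0_{11}M^0_{12}$ is holomorphic off $S$, vanishes at infinity, and has boundary values
$\pm|M^0_{11,+}|^2$ on $S$. Hence
\[
M^0_{11}(z)M^0_{12}(z)=\frac1{\pi i}\int_S\frac{|M^0_{11,+}(x')|^2}{x'-z}\,dx',
\]
and $(M^0_1)_{12}=i\lambda_1$. The second row gives $(M^0_1)_{21}=-i\lambda_2$ in the same way.
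The numbers $\lambda_l$ are bounded above. They are bounded below as well, since
$1=\det M^0_+\le2|M^0_{11,+}M^0_{21,+}|$ on $S$. \hfill$\square$

\medskip
{\it Proof of Lemma \ref{lem:W}.}
Put $\B=MFM^{-1}$. Since $M$ is holomorphic off $\R$, we have $W=(\db\B)\B^{-1}$. From
(\ref{chart}), (\ref{F12}) and $d_j=O(\e)$ we get, for $l=1,2$,
\begin{equation}\label{Bl}
|B_l|\le\frac C{n\e^{3-l}|w|^l},\qquad|\db B_l|\le\frac{C|y|^{2+\gamma}}{n\e^{3-l}|w|^{l+1}}.
\end{equation}
Since $|y|\le|w|$ and $n\e^3\ge1$, the bounds on $W_1$ and $W_2$ follow. We estimate $W_3$ in four
regions. Note that $\det F=1$ in the cores of the discs. Let $C_2$ be a large fixed constant.

\smallskip
\noindent\emph{(i) The region $|w|\le C_2\e$.}
We apply Cauchy's inequality to (\ref{Fin}) on a disc of radius $v/2$. As $\det\bF=1$, this gives
$|\bF'\bF^{-1}|\le Cv^{-1}(\varsigma v)^{-3/2}$. Here $v$ is comparable with $n^{1/3}|y|$, and
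$\varsigma v$ with $n^{2/3}\e|y|$. By Lemma \ref{lem:M}, $|M|\,|M^{-1}|\le C(\e/|y|)^{1/2}$.
Therefore
\[
|W|\le C\Big(\frac\e{|y|}\Big)^{1/2}\frac{|\db\zeta|}{|y|\,(n^{2/3}\e|y|)^{3/2}}
\le\frac{C|y|^{\gamma-1}}{n\e}.
\]
By (\ref{Bl}), $W_1$ and $W_2$ satisfy the same bound in this region. Hence so does $W_3$.

\smallskip
\noindent\emph{(ii) The rest of the core about $x_j$.}
Here
\[
\Big(\frac{z-\alpha_j}{z-\beta_j}\Big)^{\sigma_2/4}=I+\frac{d_j\sigma_2}{2w}
+O\Big(\frac{\e^2}{|w|^2}\Big).
\]
In the lower half-plane the factor $K$ in $\bM$ cancels the conjugation by $K$ in Proposition
\ref{pro:model}. So in both half-planes (\ref{Fout}) shows that $\B$ and $\B^{-1}$ are bounded and
that
\[
\B=I+B_1+B_2+B_3,\qquad
|B_3|\le\frac C{n|w|^3}+Ce^{-cn|w|^2|y|}\le\frac C{n|w|^2|y|}.
\]
Regard $B_3$ as a holomorphic function of two independent variables $z$ and $\xi$. The bound
persists when $\xi$ moves by at most $v/2$ from $n^{1/3}\zeta(z)$. Cauchy's inequality in $\xi$
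and (\ref{chart}) give
\begin{equation}\label{B3}
|\db B_3|\le\frac{C|y|^\gamma}{n|w|^2}.
\end{equation}
Now
\[
W_3=(\db B_1)(\B^{-1}-I+B_1)+(\db B_2)(\B^{-1}-I)+(\db B_3)\B^{-1}.
\]
Since $\det\B=1$ and $\mathrm{Tr}B_1=0$, we have $\B^{-1}=I-B_1+\mathrm{adj}(B_2+B_3)$. Thus
\[
|\B^{-1}-I+B_1|\le\frac C{n\e|w||y|},\qquad|\B^{-1}-I|\le\frac C{n\e^2|y|}.
\]
By (\ref{Bl}) the first two terms of $W_3$ are $O(|y|^{1+\gamma}/(n^2\e^3|w|^3))$. With
(\ref{B3}) we obtain $|W_3|\le C|y|^{\gamma-1}/(n|w|)$.

\smallskip
\noindent\emph{(iii) The cores about the endpoints.}
Here $W_3=W$ and $|M|\,|M^{-1}|\le C|y|^{-1/2}$. Arguing as in (i), with (\ref{Airy2}) in place
of (\ref{Fin}), we get
\[
|W|\le C|y|^{-1/2}\frac{|\db\zeta|}{|y|\,(n^{2/3}|y|)^{3/2}}\le\frac{C|y|^{\gamma-1}}n.
\]

\smallskip
\noindent\emph{(iv) The complement of the cores.}
Here $M$ and $M^{-1}$ are bounded. By (\ref{Fout}), (\ref{Airy}) and (\ref{local}), each
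$F^{\rm loc}$ has the form $I+\varpi E_{21}+O(n^{-1/3})$ with $|\varpi|\le e^{-cn|y|}$. The same
is then true of $F$, so $F^{-1}$ exists and is bounded.

Write $\mathsf r=n^{-1}+e^{-cn|y|}$. In the discs about the points $x_j$, the function $B_3$ of
(ii) and its derivative $\db B_3$ are $O(\mathsf r)$. In the other sets of the cover,
$F^{\rm loc}-I$ and $\db F^{\rm loc}$ are $O(\mathsf r)$. Near the endpoints this follows from
(\ref{Airy}) and Cauchy's inequality. Over $\{\rho>0\}$ it holds because $\db$ of the exponent in
(\ref{local}) equals $-\pi n\rho_t'(x)|y|$. Over $\R\setminus S$ it holds because $U_t\ge c$ there.
Consequently
\[
\db\B=\db\tilde B_1+\db\tilde B_2+O(\mathsf r),\qquad
\B^{-1}=I-\tilde B_1+O(n^{-2/3}+\mathsf r).
\]
In this region $\tilde B_l$ and $\db\tilde B_l$ are $O(n^{-l/3})$. Hence $W_3=O(\mathsf r)$, which
completes the proof of (\ref{W}). \hfill$\square$

\section{Appendix}

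{\it Proof of Proposition \ref{pro:model}.}
Write $\bM=\bM(\xi;-a,a)$ and $\mathbf T=\Phi e^{\varphi\sigma_3}$, and let
\[
\hat\bF=\Big(\frac{\xi+a}{\xi-a}\Big)^{-\sigma_2/4}\Psi\,e^{i\vartheta\sigma_3}.
\]
By the definition of $\Phi$, we have $\bF=\hat\bF(I+\varpi E_{21})$ in the upper half-plane and
$\bF=K^{-1}\hat\bF K(I+\varpi E_{21})$ in the lower one. Here $\varpi=\pm e^{2\varphi}$ in the
side sectors, and $\varpi=0$ elsewhere.

We define $F_1,F_2$ as the coefficients in the expansion of $\hat\bF$ at infinity. The formula
for $F_1$ follows from (\ref{Psi}) and the expansion of $\vartheta$. By uniqueness,
$\Psi(-\xi)=\sigma_1\Psi(\xi)\sigma_1$. The function $\hat\bF$ inherits this symmetry, so $F_2$
commutes with $\sigma_1$ and lies in $\mathrm{span}(I,\sigma_1)$.

Let $s$ lie in a bounded set. Then (\ref{Fout}) follows from the expansion of $\Psi$, since
$\Re\vartheta'\ge c|\xi|^2$ for large $\xi$ in the side sectors. Estimate (\ref{Fin}) holds because
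$\Phi$ is locally bounded and $|\bM^{-1}|\le C(1+v^{-1/4})$. For large $|s|$ we follow the steepest
descent analysis of \cite{DZ} and record the bounds that it gives.

Put $z=\xi|s|^{-1/2}$. Define the lens by
\[
|\Im\xi|<\frac{\sqrt s}4+\frac{|\Re\xi|}{\sqrt3}\quad(s>0),\qquad
|\Im\xi|<\frac{|\Re\xi|-a}{\sqrt3}\quad(s<0).
\]
For $s<0$ we also introduce the two discs $|\xi\pm a|<a/10$. In the lens and outside these discs,
\begin{equation}\label{lens}
\Re\varphi\le-c\,(|s|+|\xi|^2)\,v.
\end{equation}
For $s>0$ this follows from $-\Re\varphi=v\,(4(\Re\xi)^2-\frac43v^2+s)$. For $s<0$ it suffices by
symmetry to consider the upper right part of the lens. There $\arg\vartheta$ lies between
$\frac32\arg(\xi-a)$ and $\pi/2$, which gives (\ref{lens}).

Now redefine $\varpi$ as $\pm e^{2\varphi}$ in the lens and $0$ elsewhere. Outside the discs put
\[
\mathbf R=\mathbf T(I-\varpi E_{21})\bM^{-1}.
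\]
In the disc about $-a$ put $\mathbf R=\mathbf T(\bM\mathbf G)^{-1}$, where
$\mathbf G=\bF_{\Ai}(2^{2/3}(a^2-\xi^2))$. In the disc about $a$ use the same formula with
$\sigma_3\mathbf G\sigma_3$ in place of $\mathbf G$.

Then $\mathbf R\to I$ at infinity. It is holomorphic in the discs and across the real part of the
lens. Its jump on the two circles is $I+O(|s|^{-3/2})$, by (\ref{Airy}). Its jump on the rest of
the contour, which consists of the boundary of the lens and part of $(-a,a)$, is
$I+O(e^{-c|s|^{3/2}(1+|z|)^3})$. In the variable $z$ the contour is fixed and the jumps are
piecewise analytic. The theory of small norm Riemann--Hilbert problems therefore gives
$\mathbf R=I+O(|s|^{-3/2})$ uniformly, and for large $|z|$
\[
\mathbf R=I+\frac{\mathbf R_1}z+\frac{\mathbf R_2}{z^2}+O\big(|s|^{-3/2}|z|^{-3}\big),\qquad
\mathbf R_l=O(|s|^{-3/2}).
\]

Outside the discs $\bF=\bM^{-1}\mathbf R\bM(I+\varpi E_{21})$, and $\bM$ is a fixed bounded
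function of $z$. This proves (\ref{Fout}) and the bounds in (\ref{F12}). With (\ref{lens}) it also
gives $|\bF-I|\le C(\varsigma^{-3}+e^{-c\varsigma^2v})$. This implies (\ref{Fin}), because
$\varsigma v\le C_1\varsigma^2$.

In the discs $\bF=\bM^{-1}\mathbf R\bM\,\mathbf G$, with $\sigma_3\mathbf G\sigma_3$ near $a$.
There
\[
|\bM^{-1}\mathbf R\bM-I|\le C\varsigma^{-3}(\varsigma/v)^{1/2}
\le C\min\{(\varsigma v)^{-1/2},(\varsigma v)^{-3/2}\}.
\]
By (\ref{Airy2}), $|\mathbf G-I|\le C\min\{(\varsigma v)^{-1/4},(\varsigma v)^{-3/2}\}$. Combining
these two estimates, we get (\ref{Fin}). \hfill$\square$

\medskip
{\it Proof of Proposition \ref{pro:taylor}.}
Apply Stokes' formula in the upper and lower half-discs, with small discs about the exceptional
points removed. The integrals along $\R$ cancel, and those over the small circles tend to zero.
This gives both identities for $\mathcal L_f$. The second identity shows that $f$ extends
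continuously, since $\db f$ is bounded. In that identity we substitute
\[
\frac1{z'-z}=\sum_{i=0}^l\frac{(z-x')^i}{(z'-x')^{i+1}}
+\frac{(z-x')^{l+1}}{(z'-x')^{l+1}(z'-z)}.
\]
Since $|\db f(z')|\le C|z'-x'|^{l-1+\gamma}$, the integrals that define the coefficients converge
uniformly in $x'$. They are therefore bounded and continuous. The remainder is at most
\[
C|z-x'|^{l+1}\Big(1+\int_\C\frac{|z'-x'|^{\gamma-2}}{|z'-z|}\,dA(z')\Big)\le C|z-x'|^{l+\gamma}.
\]
The same uniform convergence allows $l$ differentiations under the integral sign along $\R$.
\hfill$\square$

\end{document}
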